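# REACHING THE BEST LOW MULTILINEAR RANK APPROXIMATION BY JACOBI SWEEPS IN A PRESCRIBED ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobi algorithm for the best symmetric rank-$(R,R,R)$ approximation of a real symmetric $(I\times I\times I)$-tensor uses $R(I-R)$ rotations per sweep, exactly as many as the unknown subspace has degrees of freedom. We ask how many sweeps in a prescribed order are needed to reach the global optimum when the angles may be chosen freely. One sweep suffices for every order and every tensor if and only if $R=1$, $R=I-1$ or $I\le5$. In all other cases there is an order for which one sweep misses the optimum on an open set of tensors. On the other hand, every order reaches the optimum exactly within $C\min\{\sqrt{\log 2\rho},\,I/\rho\}$ sweeps, where $\rho=\min(R,I-R)$ and $C$ is an absolute constant. The upper bounds assert that suitable angles exist. They do not concern the angles that the algorithm selects.

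**Key words.** multilinear rank, symmetric tensor, Jacobi rotation, cyclic ordering, Grassmann manifold, generalized Euler angles.

**AMS subject classifications.** 15A69, 15A23, 65F25, 60B20

## 1. Introduction.

The best symmetric low multilinear rank approximation of a symmetric tensor is determined by an $R$-dimensional subspace of $\mathbb R^I$. Ishteva, Absil and Van Dooren [9] search for this subspace by accumulating rotations in the coordinate planes $(m,n)$ with $m\le R<n$. They prove that accumulation points are stationary under a gradient condition on the pairs, and they suggest cycling through all pairs in practice. They also observe in a footnote that the number of pairs equals the dimension of the Grassmann manifold.

This observation raises a question. A sweep has exactly enough angles to describe a subspace, but can it describe every subspace, whatever the order of the pairs? If not, how many sweeps are needed? The answer measures the limitation that the order imposes on every rule for choosing the angles.

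For suitable orders, the answer follows from Givens elimination. This is the basis of generalized Euler angles [8] and of the Givens representation of orthonormal frames [14]. In the parametrization of orthogonal matrices the order is sometimes regarded as arbitrary [7]. Results on short factorizations [5, 16] allow the sequence of rotations to be chosen, while the convergence theory of Jacobi-type tensor algorithms [9, 10] concerns limits of the iteration.

The closest work that we know is by Evangelista, Chan and Scuseria [4]. They study products of particle-hole rotations in quantum chemistry, where our rotations appear as single excitations. They give orders that represent every state, and an order involving a double excitation that does not. For our question, we know of no published bound better than the elementary one of $\rho=\min(R,I-R)$ sweeps.

Let $\kappa(R,I)$ be the number of sweeps needed in the worst order. We prove that

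$$\kappa(R,I)=1\iff \rho=1\ \text{ or }\ I\le5,$$

and that

$$\kappa(R,I)\le C\min\{\sqrt{\log 2\rho},\ I/\rho\}.$$

Thus the order matters from dimension six on, but its effect is small. The first upper bound does not depend on $I$. It covers the low-rank case $R\ll I$, where a few sweeps have far too few parameters to fill the orthogonal group. The second shows that a bounded number of sweeps suffices when $R$ and $I-R$ are comparable. We do not decide whether $\kappa$ is bounded over all $R$ and $I$.

Section 2 formulates the problem. Section 3 treats the cases in which one sweep suffices. Section 4 gives two examples and completes the classification. Section 5 proves the upper bound, and Section 6 concludes.

## 2. Problem formulation.

### 2.1. Notation.

Let $1\le R<I$ and $S=I-R$. The indices $1,\dots,R$ are called *leading* and the others *trailing*. We put $W_0=\operatorname{span}(e_1,\dots,e_R)$.

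The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\mathbf I$ is an identity matrix. We write $x\wedge y=xy^T-yx^T$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The relation $x\parallel y$ means that two nonzero vectors are proportional. Rows of a matrix are treated as column vectors in formulas. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2. Sweeps.

For a pair $e=(m,n)$ with $m\le R<n$, let $X_e=e_n\wedge e_m$. The Jacobi rotation of [9] is $\exp(\theta X_e)$. An *order* $\sigma$ lists each of the $RS$ pairs once. A *sweep* is a product

$$Q=\exp(\theta_1X_{\sigma(1)})\cdots\exp(\theta_{RS}X_{\sigma(RS)})$$

with arbitrary real angles. An $R$-dimensional subspace $W$ is *reached in $K$ sweeps* if $W=Q_1\cdots Q_KW_0$. Equivalently, the transposed rotations, applied in the given order to a basis matrix of $W$, annihilate its trailing rows.

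Let $\kappa(\sigma)$ be the least $K$ for which every $W$ is reached, and let $\kappa(R,I)=\max_\sigma\kappa(\sigma)$.

### 2.3. Invariance properties.

The set reached in $K$ sweeps is compact. It is invariant under sign changes of the coordinates, since conjugation by a diagonal sign matrix only changes the signs of angles. Passing to orthogonal complements exchanges leading and trailing indices, so $\kappa(R,I)=\kappa(I-R,I)$. A product of rotations in disjoint pairs is a sweep for every order.

### 2.4. The tensor problem.

For a symmetric tensor $\mathcal A$, the function maximized in [9] is

$$f(Q)=\|\mathcal A\bullet_1U^T\bullet_2U^T\bullet_3U^T\|^2,$$

where $U$ consists of the first $R$ columns of $Q$ and $\bullet_k$ is the mode-$k$ product. It depends only on $QW_0$.

If $w_1,\dots,w_R$ is an orthonormal basis of $W$ and $\mathcal A=\sum_i w_i\circ w_i\circ w_i$, then $f$ is maximal exactly when $QW_0=W$. Hence $\kappa(\sigma)$ is the least number of sweeps, starting from $Q=\mathbf I$, that can attain the global maximum for every symmetric tensor.

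If one sweep misses $W$, then for this tensor the maximum of $f$ over single sweeps is strictly below the global maximum. Both maxima are continuous in $\mathcal A$, so the gap persists on an open set of symmetric tensors.

## 3. Orders for which one sweep suffices.

The first lemma is classical Givens elimination. It applies in particular to the order listed in [9].

**Lemma 3.1.** *Every order satisfies $\kappa(\sigma)\le\rho$. If the pairs with the same leading index are consecutive, or the pairs with the same trailing index are consecutive, then $\kappa(\sigma)=1$.*

*Proof.* Fix a leading index $m$. The space $W$ contains a nonzero vector that vanishes at the other $R-1$ leading indices. The rotations $(m,n)$, in any order, can turn it into a multiple of $e_m$. The transformed space is the orthogonal sum of $\operatorname{span}(e_m)$ and a space supported on the other indices, and we continue by induction.

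This takes at most $R$ sweeps, and only one if the pairs are grouped by leading index. The remaining claims follow by taking orthogonal complements. ∎

**Lemma 3.2.** *Suppose that the rotations $(m_1,n),\dots,(m_R,n)$, with distinct $m_j$, are applied in this order to an $I\times R$ matrix and annihilate row $n$. Let $N=\sum xx^T$, summed over the $R+1$ rows involved, be positive definite. Then the new leading rows $u_m$ satisfy $\sum_m u_mu_m^T=N$ and are orthonormal with respect to $N^{-1}$. The old row $m_j$ lies in $\operatorname{span}(u_{m_j},\dots,u_{m_R})$.*

*Proof.* Rotations of rows preserve $N$. Hence the square matrix with columns $N^{-1/2}u_m$ is orthogonal. The last claim follows by undoing the rotations one at a time, starting from the zero row. ∎

In particular, if $R=2$ and the old row $m_2$ is $v\ne0$, then

$$u_{m_2}\parallel v,\qquad u_{m_1}\parallel NJv. \tag{3.1}$$

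**Lemma 3.3.** *If $I\le5$, then $\kappa(R,I)=1$.*

*Proof.* By Lemma 3.1 and Section 2.3, we may take $R=2$, $S\in\{2,3\}$ and a generic basis matrix. Call its rows $x_1,x_2,y_1,\dots,y_S$, and write $a_j=(1,2+j)$ and $b_j=(2,2+j)$. The rotations $a_j$ and $b_k$ commute for $j\ne k$, and we identify orders that differ by such exchanges.

If the same leading index comes first for every $j$, Lemma 3.1 applies. If the order splits into two consecutive parts involving disjoint sets of $j$, we use induction on $S$. Otherwise, after relabelling, $b_S$ precedes $a_S$, while $a_j$ precedes $b_j$ for $j<S$. For $S=2$, only $a_1b_2a_2b_1$ remains.

For $S=3$, assume also that $a_1$ precedes $a_2$. The order splits if $b_1$ is the first $b$, if $b_3$ is the last $b$, or if $a_3$ is the first $a$. This leaves

$$a_1b_3a_3a_2\{b_1,b_2\},\qquad a_1a_2b_3a_3\{b_1,b_2\},\qquad a_1a_2b_2b_3a_3b_1,$$

where braces allow either order. Two final rotations $b_1,b_2$ can succeed exactly when their three rows have rank at most one, so their order is irrelevant. The first case therefore reduces to the split order $(a_1b_3a_3b_1)(a_2b_2)$.

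Consider the second case, together with $a_1b_2a_2b_1$. Divide the rows into the groups $\{x_1,y_1,\dots,y_{S-1}\}$ and $\{x_2,y_S\}$. Two positive definite forms can be diagonalized simultaneously. We may therefore choose the basis of $W$ so that the two columns are orthogonal within each group.

Use $a_j$, $j<S$, to annihilate the first entry of $y_j$, and use $b_S$ to annihilate the second entry of $y_S$. Orthogonality now gives $x_1=(*,0)$ and $x_2=(0,*)$. The remaining rotations can annihilate all the $y_j$.

In the third case, let $a_1$, with angle $\theta$, turn $x_1,y_1$ into $p,q$. Use $a_2b_2$ to annihilate $y_2$ and $b_3a_3$ to annihilate $y_3$. By (3.1), row 2 becomes proportional to $N'JNJx_2$, where

$$N=x_2x_2^T+y_2y_2^T+pp^T,\qquad N'=N+y_3y_3^T.$$

The last rotation succeeds if $\det(q,N'JNJx_2)=0$. This continuous function of $\theta$ changes sign under $\theta\mapsto\theta+\pi$, so it has a zero. ∎

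## 4. Examples.

Both examples have $I=6$. Each order is a cyclic shift of one covered by Lemma 3.1.

### 4.1. Rank two.

Consider the order

$$(2,3),\ (1,4),(2,4),\ (2,5),(1,5),\ (1,6),(2,6),\ (1,3)$$

and the basis matrix with rows

$$(1,0),\quad(\eta,\eta),\quad(0,\eta),\quad(0,1),\quad(2,0),\quad(2,1),$$

where $\eta>0$. Suppose that one sweep annihilates the trailing rows.

The first rotation turns rows 2 and 3 into $p,q$, with

$$pp^T+qq^T=\eta^2M,\qquad M=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Thus $q\parallel MJp$. Each of rows 4, 5 and 6 must vanish after its two rotations. The corresponding matrices of Lemma 3.2 are

$$N_4=\mathbf I+pp^T,\qquad N_5=\begin{pmatrix}5&0\\0&1\end{pmatrix}+pp^T,\qquad N_6=\begin{pmatrix}9&2\\2&2\end{pmatrix}+pp^T.$$

Three applications of (3.1) show that, before the last rotation, row 1 is proportional to $N_6JN_5JN_4Jp$. For that rotation to succeed, row 1 must be proportional to $q$. Since $JN_5J=-\det(N_5)N_5^{-1}$, the vector $Jp$ is then a real eigenvector of $M^{-1}N_6N_5^{-1}N_4$.

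As $\eta\to0$, this matrix tends, uniformly in the first angle, to

$$\frac15\begin{pmatrix}16&10\\-7&0\end{pmatrix}.$$

The characteristic polynomial of the limit has discriminant $-24/25$. This is a contradiction for small $\eta$, so $\kappa(2,6)>1$.

The example exploits the known fact that longer products of positive definite matrices can have nonreal eigenvalues [2], although products of two cannot.

### 4.2. Rank three.

Consider the order

$$(3,4),\ (2,5),(1,5),(3,5),\ (1,6),(3,6),(2,6),\ (1,4),(2,4)$$

and the rows

$$x=(1,0,0),\quad(0,0,1),\quad(0,4,0),\quad(6,3,5),\quad(0,1,0),\quad y=(7,7,0).$$

Suppose again that one sweep succeeds. If $c,s$ are the cosine and sine of the first angle, rows 3 and 4 become

$$p=(6s,\,4c+3s,\,5s),\qquad q=(6c,\,3c-4s,\,5c).$$

The vectors $x$ and $p$ are independent. Form the cross products $v=x\times p$ and $h=v\times p$.

Apply Lemma 3.2 to row 5, with $N=\mathbf I+pp^T$. Afterwards row 3 is proportional to $p$, rows 1 and 3 span the same plane as $x,p$, and row 2 is proportional to $Nv=v$.

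Next apply it to row 6, with $N'=N+yy^T$. Afterwards row 2 is proportional to $v$, rows 2 and 3 span the same plane as $v,p$, and row 1 is proportional to $N'h=h+(y^Th)y$.

The last two rotations can annihilate $q$ only if $q,v,N'h$ are dependent. Since $v\times h=-\|v\|^2p$, this means

$$\|v\|^2\,q^Tp=(y^Th)\,q^T(v\times y).$$

Direct calculation gives, for every angle,

$$y^Th=7(p_1p_2-p_2^2-p_3^2)=-112,\qquad q^T(v\times y)=7\big(p_2(q_2-q_1)+p_3q_3\big)=-84.$$

The right side is therefore $9408$. Since $\|v\|\le\|p\|$ and $\|p\|^2+\|q\|^2=86$, the left side is at most $86^2=7396$. Hence $\kappa(3,6)>1$.

### 4.3. Larger dimensions.

**Theorem 4.1.** *We have $\kappa(R,I)=1$ if and only if $R\in\{1,I-1\}$ or $I\le5$. In every other case there are an order and a nonempty open set of symmetric tensors for which no single sweep attains the maximum of $f$.*

*Proof.* Sufficiency follows from Lemmas 3.1 and 3.3. For necessity, the examples and orthogonal complements cover $(R,S)=(2,4),(3,3),(4,2)$. It remains to show that a failing order for $(R,S)$ gives one for $(R,S+1)$. Orthogonal complements then allow us to increase $R$ as well.

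The missed set is open, so it contains a space whose leading rows are independent. Append a zero row and place the $R$ new pairs at the beginning of the order. The new row must be zero after these rotations.

That row is a combination of the leading rows, and the coefficient of the last one used is, up to sign, the sine of the last angle. This sine must vanish. Proceeding backwards, all $R$ sines vanish. The new rotations therefore only change signs, and the rest of the sweep fails by Section 2.3.

The statement about tensors follows from Section 2.4. ∎

In particular, $\kappa(2,I)=2$ for all $I\ge6$.

One may also append to a failing order all pairs of two leading or two trailing indices. These rotations preserve $W_0$. Hence, for each $I\ge6$, some order of all $I(I-1)/2$ Givens rotations misses an open subset of $SO(I)$.

## 5. Proof of the upper bound.

We first show that a bounded number of sweeps can perform any rotation of at most $\rho$ coordinates, at the price of an uncontrolled rotation of equally many other coordinates (Proposition 5.3). This lets us rotate the leading coordinates at random before a sweep.

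After such a rotation, a sweep in any order can move a subspace through an angle of about $1/\sqrt{\log R}$ in a prescribed direction, with a cubic error (Lemma 5.4). Lemma 5.5 iterates this step. In Theorem 5.6 we place the uncontrolled rotations where they do no harm.

### 5.1. Rotating a block of coordinates.

Fix $d$ leading and $d$ trailing indices, with unit vectors $e_1,\dots,e_d$ and $e_1',\dots,e_d'$, and work in their span. Both $e_i$ and $e_i'$ carry the *label* $i$. Let $E=[e_1\ \cdots\ e_d]$, and let column $j$ of any $2d\times d$ matrix carry the label $j$.

Put $u_i=(e_i+e_i')/\sqrt2$ and $v_i=(e_i-e_i')/\sqrt2$. The product $H$ of the rotations through $\pi/4$ in the planes $(e_i,e_i')$ conjugates $e_j'\wedge e_i$ into $u_i\wedge v_j$. Both $H$ and $H^T$ are sweeps. We can therefore list the matrices

$$u_i\wedge v_j\quad(i<j),\qquad e_i'\wedge e_j\quad(1\le i,j\le d)$$

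as $Z_1,\dots,Z_L$, with $L\le2d^2$, so that

$$P(t)=\exp(t_1Z_1)\cdots\exp(t_LZ_L)$$

is always a product of four sweeps. Each $Z_l$ has entries of modulus at most one, supported on the positions with one unordered pair of labels. At most three of the $Z_l$ share such a pair.

Every $2d\times d$ matrix $V$, with upper block $T$ and lower block $B$, can be written uniquely as

$$V=\sum_l\tau_l(V)Z_lE+E\Sigma,\qquad \Sigma=\Sigma^T.$$

The coefficient of $u_i\wedge v_j$ is $T_{ij}-T_{ji}$. The coefficient of $e_i'\wedge e_j$ is $B_{ij}$, minus half the preceding coefficient for the same labels if $i\ne j$. Thus $\tau_l(V)$ combines entries having the labels of $Z_l$, with total absolute weight at most two. Also $\tau(E)=0$.

Let $F(t)=P(t)-\mathbf I-\sum_l t_lZ_l$. The equation $\tau(P(t)E)=\tau(V)$ reads

$$t=\tau(V)-\tau(F(t)E). \tag{5.1}$$

**Lemma 5.1.** *There is an absolute $\varepsilon_0>0$ such that every $V$ with orthonormal columns and $\|V-E\|\le\varepsilon_0$ equals $P(t)E$ for some $t$.*

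*Proof.* Let $M=\sum_l|t_l||Z_l|$, with entrywise absolute values. Then $\|M\|\le C\|t\|$, and the part of degree $k$ of $P(t)$ is bounded entrywise by $M^k$. Hence $\|F(t)\|\le C\|t\|^2$ for $\|t\|\le c$. The linear map $\tau$ has norm at most $C$. For small $\varepsilon_0$, Brouwer's theorem therefore gives a solution of (5.1) with $\|t\|\le C\varepsilon_0$.

Put $V'=P(t)E$. Then $V-V'=E\Sigma$ with $\Sigma$ symmetric. Writing $\operatorname{sym}$ for the symmetric part, we have

$$0=V^TV-V'^TV'=2\Sigma+\operatorname{sym}\big((V+V'-2E)^TE\Sigma\big). \tag{5.2}$$

For small $\varepsilon_0$ this forces $\Sigma=0$. ∎

The next lemma reaches much more distant targets, provided they are random. It uses Cauchy's method of majorants.

Let $\xi_{ij}$, $i<j$, be independent centered Gaussians of variance $\delta^2/d$. Let $\Theta$ be the skew-symmetric matrix, and $\Xi$ the symmetric matrix with zero diagonal, having these entries above the diagonal. The standard tail bound for their norms [17, §4.4] gives an absolute $C_0$ such that

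$$\mathbb E\|\Theta\|_2^{2k},\ \mathbb E\|\Xi\|_2^{2k}\le(C_0\delta)^{2k},\qquad k\le d.$$

**Lemma 5.2.** *If $\delta\le c$ and $d\ge C$, then $\mathbb E\min_t\|P(t)E-Ee^\Theta\|\le C/d$.*

*Proof.* First regard the $\xi_{ij}$ as formal variables. Write $A\ll B$ if every coefficient of every entry of $A$ is bounded in modulus by the corresponding coefficient of $B$. For a $d\times d$ matrix $A$, let $A^\sharp$ have the entry $A_{ij}$ at every position with labels $(i,j)$. For $2d\times2d$ matrices, $A^\sharp B^\sharp=2(AB)^\sharp$.

Iterating (5.1) from $t=0$, with $V=Ee^\Theta$, produces a formal solution. Define $\varphi(x)$ by

$$\varphi=\frac{2x}{1-x}+\frac{2(6\varphi)^2}{1-6\varphi},\qquad\varphi(0)=0.$$

This series has nonnegative coefficients. It converges near zero by the implicit function theorem.

We claim that $t_l\ll\varphi(\Xi)_{ij}$, where $i,j$ are the labels of $Z_l$. If an iterate has this property, then the part of $P(t)$ of degree $k$ in $t$ is majorized by $\big((6\varphi(\Xi))^k\big)^\sharp$. Since each $\tau_l$ has weight at most two, the equation for $\varphi$ gives the property for the next iterate.

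Put $G_l=\exp(t_lZ_l)$ and $P_l=G_1\cdots G_l$. All these series are majorized by $\big((\mathbf I-6\varphi(\Xi))^{-1}\big)^\sharp$. Their parts of degree $k$ in $\xi$ are therefore majorized by $C_1^k(\Xi^k)^\sharp$, for an absolute $C_1\ge1$. Applying (5.2) to the lowest-degree term of $\Sigma$ shows that $P_LE=Ee^\Theta$ formally.

Now let the variables be Gaussian. All their mixed moments are nonnegative. Hence, if $A\ll C_1^k(\Xi^k)^\sharp$, $k\le d$ and $C_0C_1\delta\le1/4$, then

$$\mathbb E\|A\|^2\le4C_1^{2k}\,\mathbb E\operatorname{tr}\Xi^{2k}\le4d\,16^{-k}. \tag{5.3}$$

Let a tilde denote truncation after degree $p=\lceil5\log_2d\rceil$. We may assume $2p\le d$. The polynomials

$$\tilde G_l^T\tilde G_l-\mathbf I\qquad\text{and}\qquad\tilde P_{l-1}\tilde G_l-\tilde P_l$$

contain only degrees $p<k\le2p$, with majorants $2(k+1)C_1^k(\Xi^k)^\sharp$. By (5.3), their root mean square norms are at most $C\sqrt d\,2^{-p}$. The root mean square norm of $\tilde P_{l-1}$ is at most $C\sqrt d$.

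On the plane of $Z_l$, the matrix $\tilde G_l$ is a multiple $s\ge0$ of a rotation, and on the complement it is the identity. Replacing $s$ by one gives a true rotation $\hat G_l=\exp(\hat t_lZ_l)$ with

$$\|\hat G_l-\tilde G_l\|_2=|s-1|\le|s^2-1|\le\|\tilde G_l^T\tilde G_l-\mathbf I\|.$$

We have the telescoping identity

$$P(\hat t)-\tilde P_L=\sum_l(\tilde P_{l-1}\hat G_l-\tilde P_l)\,\hat G_{l+1}\cdots\hat G_L.$$

Orthogonality and the Cauchy–Schwarz inequality give $\mathbb E\|P(\hat t)-\tilde P_L\|\le CLd\,2^{-p}\le C/d$.

Finally, $\tilde P_LE$ is the Taylor polynomial of $Ee^\Theta$. Since $\Theta$ is skew-symmetric, the error is at most $\sqrt d\,\|\Theta\|_2^{p+1}$, whose mean is at most $\sqrt d\,4^{-p}$. ∎

**Proposition 5.3.** *There is an absolute $K_0$ with the following property. Let $A,D$ be disjoint index sets with $|A|=|D|=d\le\rho$, and let $g\in SO(d)$. For every order, some product of $K_0$ sweeps acts as $g$ on $\mathbb R^A$, maps $\mathbb R^D$ to itself, and fixes the other coordinates.*

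*Proof.* We may assume that $A$ is leading and $D$ is trailing. Indeed, suppose $A$ has at least as many trailing indices as $D$ has leading ones, the other case being symmetric. Match the trailing indices of $A$ with leading indices outside $A$, including all those in $D$. Conjugation by the quarter turns in these pairs makes the reduction and costs two sweeps.

Call $g$ *$k$-good* if $Eg=P(t^{(1)})\cdots P(t^{(k)})E$ for some parameters. It suffices to show that every $g$ is $k$-good for an absolute $k$. The product of a $k$-good and a $k'$-good matrix is $(k+k')$-good. For bounded $d$, Lemma 5.1 thus proves the claim, because $g$ is a bounded power of a rotation close to $\mathbf I$. We may assume that $d$ is large in terms of an absolute $\delta$ chosen below.

*Step 1: most of one conjugacy class is 2-good.* We can realize $\Theta$ as $O\Lambda(\lambda)O^T$. Here $\Lambda(\lambda)$ is block diagonal with blocks $\lambda_jJ$, $\lambda_1\ge\lambda_2\ge\dots\ge0$, and a final zero if $d$ is odd. The matrix $O$ is Haar distributed on $O(d)$ and independent of $\lambda$.

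The Gaussian Poincaré inequality [3] gives $\operatorname{Var}\lambda_j\le2\delta^2/d$. Put $\mu=\mathbb E\lambda$ and $g_0=\exp\Lambda(\mu)$. Then

$$\mathbb E\|e^\Theta-Og_0O^T\|^2\le2\delta^2.$$

If $\|P(t)E-Eg\|\le\varepsilon_0$, then $g$ is 2-good, by Lemma 5.1 applied to $P(t)^TEg$. Lemma 5.2 and Markov's inequality therefore give, for large $d$,

$$\Pr\{Og_0O^T\text{ is not 2-good}\}\le9\delta^2/\varepsilon_0^2. \tag{5.4}$$

*Step 2: every rotation is a product of at most $C/\delta$ conjugates of $g_0$ under $O(d)$.* Results of this type are known for compact groups [12], and we give a direct argument.

We have $\sum_j\mu_j^2\ge(d-3)\delta^2/2$ and $\mu_1\le C_0\delta\le1/4$. Hence at least $d/(4C_0^2)$ of the $\mu_j$ are at least $\delta/2$. Group the corresponding planes in pairs.

Identify the span of such a pair with the quaternions. There $g_0$ acts as $x\mapsto e^{\mathrm i\alpha}xe^{\mathrm i\beta}$, with $\delta/2\le\alpha\le1/4$. Its commutator with left multiplication by a unit quaternion $u$ is left multiplication by $e^{\mathrm i\alpha}ue^{-\mathrm i\alpha}u^{-1}$. As $u$ moves from $1$ to $\mathrm j$, this quaternion moves from $1$ to $e^{2\mathrm i\alpha}$.

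The inverse of a rotation is conjugate to it in the orthogonal group. Thus two conjugates of this block produce any angles $(\pm\gamma,\pm\gamma)$ with $0\le\gamma\le\delta$. Four conjugates produce any two angles in $[-\delta,\delta]$.

We do this on all pairs simultaneously and let the factors cancel on the remaining coordinates. So four conjugates of $g_0$ can rotate any $\lfloor cd\rfloor$ orthogonal planes through arbitrary angles in $[-\delta,\delta]$. The real normal form of a rotation now proves Step 2.

*Step 3.* Fix $\delta$ so small that $(C/\delta)(9\delta^2/\varepsilon_0^2)\le1/4$, and put $k=2\lceil C/\delta\rceil$. By Step 2, (5.4) and a union bound, for every $h\in SO(d)$ the matrix $OhO^T$ is $k$-good with probability at least $3/4$.

Averaging over $h$ shows that the $k$-good matrices have Haar measure at least $3/4$. For any $g$ there is therefore an $h$ such that both $h$ and $h^{-1}g$ are $k$-good. Hence $g$ is $2k$-good. ∎

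### 5.2. Sweeps with small angles.

In this subsection there are $r\ge3$ leading indices and any number $s$ of trailing indices. The order is arbitrary, and $\ell=\log r$. For $B\in\mathbb R^{s\times r}$, let $\operatorname{gr}B$ be the column space of $\binom{\mathbf I}{B}$.

We use one more probabilistic fact. If $O$ is Haar distributed on $SO(r)$, then $z=\operatorname{vec}O$ has mean zero and covariance $\mathbf I/r$. A 1-Lipschitz function of $z$ deviates from its mean by more than $x$ with probability at most $2e^{-crx^2}$ [11, Chapter 5]. Adamczak's Hanson–Wright inequality for vectors with this property [1] gives, for every real matrix $H$,

$$\Pr\{|z^THz-\operatorname{tr}H/r|>x\}\le2\exp\Big(-c\min\Big\{\frac{r^2x^2}{\|H\|^2},\frac{rx}{\|H\|_2}\Big\}\Big). \tag{5.5}$$

**Lemma 5.4.** *If $\gamma=\|B\|_2\le c/\sqrt\ell$, there are $O\in SO(r)$ and a sweep $Q$ such that*

$$QW_0=\operatorname{gr}B',\qquad\|B'-BO\|_2\le C\ell\gamma^3.$$

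*Proof.* Assume $\gamma>0$. For $e=(m,n)$, let $t_e$ be the entry of $BO$ in the row belonging to $n$ and in column $m$. Choose the angle $2\arctan(t_e/2)$. The rotation is then

$$\mathbf I+\sum_{j\ge1}2^{1-j}t_e^jX_e^j.$$

Let $w(e,e')$ be $1$, $\tfrac12$ or $0$ according as $e$ precedes, equals or follows $e'$. Multiplying out the sweep gives the absolutely convergent series

$$Q=\mathbf I+\sum_{j\ge1}\ \sum_{e^1,\dots,e^j}\ \prod_{a<j}w(e^a,e^{a+1})\ \prod_{a\le j}t_{e^a}X_{e^a}.$$

*Step 1: matrix form.* Let $U_1,U_2$ be the incidence matrices of pairs with leading and trailing indices, with rows indexed by pairs. Let $\Omega_1$ have entries $w(e,e')$ when the pairs share their leading index, and zero otherwise. Define $\Omega_2$ likewise for trailing indices. Put

$$\Delta=\operatorname{diag}(t_e),\qquad V=\Delta U_1,\qquad\Gamma=\Delta\Omega_1\Delta.$$

A nonzero entry of a product of the $X_e$ corresponds to a walk that alternates between leading and trailing indices. The two blocks in the first $r$ columns of $Q$ are therefore

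$$Q_{21}=\sum_{k\ge0}(-1)^kU_2^T(\Gamma\Omega_2)^kV,\qquad Q_{11}=\mathbf I-\sum_{k\ge0}(-1)^kV^T\Omega_2(\Gamma\Omega_2)^kV. \tag{5.6}$$

Here $U_2^TV=BO$, $\|V\|_2\le\gamma$, $\|U_2\|_2=\sqrt r$ and $\|\Omega_2\|_2\le r$.

*Step 2: removing the dependence on $s$.* Give the pair $(m,n)$ a weight equal to the squared norm of the row of $B$ belonging to $n$. This weight is at least $t_e^2$, and the weights for a fixed $m$ sum to at most $r\gamma^2$.

For each $m$, cut its pairs greedily into consecutive runs, each of which is a single pair or has weight at most $\gamma^2/r^2$. Two consecutive runs together exceed this weight. There are thus at most $q=2r^3+1$ runs for each $m$, and they do not depend on $O$. Let $a(e)$ be the number of the run containing $e$.

Define $\Gamma'$ like $\Gamma$, but compare run numbers instead of positions in the order. The difference $\Gamma''=\Gamma-\Gamma'$ is block diagonal over the runs and vanishes on runs of one pair. Hence

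$$\|\Gamma''\|_2\le\gamma^2/r^2.$$

Consider the function on $\mathbb Z/2q\mathbb Z$ that equals $\tfrac12$ at zero, $1$ on $1,\dots,q-1$, and $0$ elsewhere. Summing geometric series shows that its Fourier coefficients satisfy $\sum_\nu|c_\nu|\le C\log2q\le C\ell$. It follows that

$$\Gamma'=\sum_{\nu=0}^{2q-1}c_\nu V_\nu V_\nu^*,\qquad V_\nu=\operatorname{diag}\big(\exp(-\mathrm i\pi\nu a(e)/q)\big)V. \tag{5.7}$$

*Step 3: choosing $O$.* We claim that some $O$ satisfies, for all $\nu,\nu'$,

$$\|V_\nu^*\Omega_2V_{\nu'}\|_2\le C\gamma^2,\qquad\|U_2^TV_\nu\|_2\le C\gamma. \tag{5.8}$$

Let $o_m$ be the columns of $O$. The real and imaginary parts of $V_\nu^*\Omega_2V_{\nu'}$ and $V_\nu^*U_2U_2^TV_\nu$ are $r\times r$ matrices $Y$ with entries

$$Y_{mm'}=o_m^TB^TD_{mm'}Bo_{m'},$$

where the $D_{mm'}$ are diagonal contractions independent of $O$.

For real unit vectors $u,v$, we have $u^TYv=z^THz$, where $H$ has blocks $u_mv_{m'}B^TD_{mm'}B$. This matrix satisfies

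$$\|H\|_2\le\gamma^2,\qquad\|H\|^2\le r\gamma^4,\qquad|\operatorname{tr}H|\le r\gamma^2.$$

By (5.5), $|u^TYv|>(1+x)\gamma^2$ has probability at most $2e^{-crx}$ for $x\ge1$. Let $u,v$ range over a $1/4$-net of at most $9^r$ unit vectors. The number of matrices $Y$ is at most $Cr^6$. A union bound, with a large absolute $x$, proves (5.8).

*Step 4: summation.* For all $j\ge0$,

$$\|V_\nu^*\Omega_2(\Gamma''\Omega_2)^jV_{\nu'}\|_2\le C\gamma^{2j+2},\qquad\|U_2^T(\Gamma''\Omega_2)^jV_\nu\|_2\le C\gamma^{2j+1}.$$

For $j=0$ this is (5.8). For $j\ge1$ it follows by multiplying the norm bounds of Steps 1 and 2.

Substitute $\Gamma=\Gamma'+\Gamma''$ and (5.7) into (5.6), noting that $V=V_0$. Every resulting product splits into factors of these two forms. The $k$th terms of the two sums are consequently bounded by $C\gamma(C\ell\gamma^2)^k$ and $C\gamma^2(C\ell\gamma^2)^k$. For small $c$ we obtain

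$$\|Q_{21}-BO\|_2\le C\ell\gamma^3,\qquad\|Q_{11}-\mathbf I\|_2\le C\gamma^2.$$

Taking $B'=Q_{21}Q_{11}^{-1}$ completes the proof. ∎

The logarithm in (5.7) is the familiar cost of triangular truncation, which also appears in Oswald's analysis of successive overrelaxation [13]. Grouping the pairs into runs makes it depend on $r$ alone.

**Lemma 5.5.** *Every $r$-dimensional subspace can be transformed into $W_0$ in at most $C\sqrt\ell$ rounds, each consisting of a rotation in $SO(r)$ of the leading coordinates followed by a transposed sweep.*

*Proof.* The largest principal angle is an orthogonally invariant metric on the Grassmann manifold [15]. Let $\alpha$ be the distance from $W$ to $W_0$, and put $\alpha'=\min(\alpha,c'/\sqrt\ell)$ for a small absolute $c'$.

Scale all principal angles in the CS decomposition [6] by $\alpha'/\alpha$. This gives a space $\operatorname{gr}B$, with $\|B\|_2=\tan\alpha'$, at distance $\alpha-\alpha'$ from $W$.

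Take $O,Q,B'$ from Lemma 5.4. The matrix $\operatorname{diag}(O^T,\mathbf I)$ maps $\operatorname{gr}B$ to $\operatorname{gr}(BO)$, whose distance from $\operatorname{gr}B'=QW_0$ is at most $\frac\pi2\|B'-BO\|_2$. After applying this matrix and then $Q^T$, the distance to $W_0$ is at most

$$\alpha-\alpha'+C_2\ell\alpha'^3,$$

where $C_2\ge1$ is absolute. Choose $c'$ so that also $C_2c'^2\le1/2$.

After $C\sqrt\ell$ rounds we have $\alpha\le c'/\sqrt\ell$. From then on, each round replaces $\sqrt{C_2\ell}\,\alpha\le2^{-1/2}$ by at most its cube. After $C(1+\log\ell)$ further rounds, the space is $\operatorname{gr}B$ with $\|B\|$ below any prescribed absolute constant.

One more sweep finishes exactly. Arrange its angles in an $s\times r$ matrix $T$. As in Lemma 5.1, the nonlinear part of the sweep has Frobenius norm at most $C\|T\|^2$. The trailing block of $Q^T\binom{\mathbf I}{B}$ is thus $B-T+\Psi(T)$, where $\Psi$ is continuous and $\|\Psi(T)\|\le C\|T\|^2$. The map $T\mapsto B+\Psi(T)$ preserves the ball $\|T\|\le2\|B\|$, and its Brouwer fixed point annihilates that block. ∎

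### 5.3. The bound for arbitrary rank.

**Theorem 5.6.** *There is an absolute constant $C$ such that, for all $1\le R<I$ and $\rho=\min(R,I-R)$,*

$$\kappa(R,I)\le\min\big\{\rho,\ C\sqrt{\log2\rho},\ CI/\rho\big\}.$$

*Proof.* By Section 2.3 and Lemma 3.1, we may assume $5\le R\le S$. Put $b=\lfloor R/5\rfloor\ge R/9$. We transform $W$ by transposed sweeps in at most nine stages.

At the beginning of a stage, suppose that

$$W=\operatorname{span}(e_1,\dots,e_k)\oplus W',$$

where the sum is orthogonal and initially $k=0$. Choose a set $D$ of $2b$ indices and a subspace $W_1\subseteq W'$ as follows.

- If $k<2b$, let $D$ consist of trailing indices. Since $\dim W'\ge3b$, there is a subspace $W_1$ of dimension $r=b$ that vanishes on $D$.
- If $k\ge2b$, let $D=\{1,\dots,2b\}$, and let $W_1$ be any subspace of dimension $r=\min(b,R-k)$.

Call an index *active* if it lies outside $\{1,\dots,k\}\cup D$. The space $W_1$ is supported on active indices, and these include $A_0=\{k+1,\dots,k+r\}$.

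By Proposition 5.3, any rotation of at most $2b$ active coordinates costs $K_0$ sweeps, with the uncontrolled rotation placed inside $D$. The latter fixes $W_1$ pointwise and preserves $\operatorname{span}(e_1,\dots,e_k)$.

Let $A_1$ be a set of at most $b$ active indices outside $A_0$. The projection of $W_1$ onto $\mathbb R^{A_0\cup A_1}$ has dimension at most $r$, so one such rotation makes $W_1$ vanish on $A_1$. Clearing all active indices outside $A_0$ in this way transforms $W_1$ into $\mathbb R^{A_0}$. It takes at most $K_0\lceil I/b\rceil\le CI/R$ sweeps.

Alternatively, clear only the active leading indices outside $A_0$, which takes at most $9K_0$ sweeps. Then apply Lemma 5.5 to $W_1$, using the order induced on the pairs between $A_0$ and the active trailing indices. Each round costs $K_0+1$ sweeps. If $r\le2$, use Lemma 3.1 instead. This transforms $W_1$ into $\mathbb R^{A_0}$ in at most $C\sqrt{\log R}$ sweeps.

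With either method, the transformed $W$ contains $e_1,\dots,e_{k+r}$. After at most $\lceil R/b\rceil\le9$ stages it equals $W_0$. ∎

## 6. Conclusions.

Although a Jacobi sweep has as many angles as the Grassmann manifold has dimensions, it need not cover that manifold. We have determined exactly the ranks and dimensions for which some order fails. The smallest examples have dimension six and arise from cyclic shifts of orders that succeed.

The loss caused by a bad order is at most a factor $C\sqrt{\log2\rho}$ over the dimension count, whatever the size of the tensor. It is bounded when $R$ and $I-R$ are comparable. We have not optimized the constants, and our angles depend on the target subspace. We know of no order that needs three sweeps, and it remains open whether $\kappa(R,I)$ is uniformly bounded.
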